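# Goal babbling along slow paths: convergence to the pseudoinverse lift in non-linear redundant domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-directed exploration learns an inverse function by regression on the learner's own attempts. With redundancy, its theory has been confined to linear domains. We treat any forward function with a bounded, Lipschitz Jacobian, and a locally weighted learner whose goals move slowly outward from a home posture. As noise and bandwidth shrink, every bounded initial estimate converges to the same continuous right inverse, on the region that pseudoinverse control reaches along straight lines without meeting a singularity. On compact parts of this region, accuracy $\varepsilon$ in $n$ outcome dimensions takes $\varepsilon^{-n}\,\mathrm{polylog}(1/\varepsilon)$ trials. The constants depend on smoothness and conditioning, but not on the action dimension. For planar arms with at least three equal links and almost every home posture, the region is the entire workspace up to a null set. An example shows that the same trials in random order can fail for superpolynomially long.

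## 1 Introduction

An agent that wants to produce prescribed outcomes needs a right inverse of the function that maps its actions to outcomes. The simplest way to learn one is to try actions and regress them on what they caused. In non-linear redundant domains this meets a classical obstacle: regression averages the actions that share an outcome, and their average generally has a different outcome [2]. Goal babbling, which generates its examples by aiming at goals with the current estimate, nevertheless succeeds on arms with up to 50 joints [3–5]. The available theory does not explain this. Sanger [6] showed that goal-directed learning without noise can fail. Rolf and Steil [1] showed that noise leaves the Moore–Penrose pseudoinverse as the only fixpoint in linear domains, where averaging is harmless. Leibovich et al. [7] bounded the error of the mean outcome for affine learners and bijective functions that are close to linear.

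This paper addresses the case left open in [1], in which non-linearity and redundancy occur together. We analyze an online scheme built from ingredients of [3–5]: a local learner, exploratory noise, a home posture and continuous goal paths. We first show that, for small noise and slow goals, the learner carries out pseudoinverse control without estimating a Jacobian. From this we derive convergence from any bounded initial estimate, wherever such control avoids singularities along straight paths from home. We then determine how large this region is, and show that the order of the goals matters. The idea that local data sidestep non-convexity is an old one [8]. To our knowledge, this is the first convergence proof for goal babbling with non-convex solution sets.

## 2 Goal Paths and their Lifts

An action $q\in\mathbb R^m$ causes the outcome $x=f(q)\in\mathbb R^n$, where $n\le m$. The agent knows a home posture $q_H$ and its outcome $x_H$, and can access $f$ only by executing actions. It seeks a function $g$ with $f(g(x))=x$ for goals within distance $R$ of $x_H$. Its exploratory noise is $\sigma\xi$, where $\xi\sim N(0,\Sigma)$, $\Sigma$ is positive definite and $\operatorname{trace}\Sigma\le1$. We use Euclidean and operator norms.

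### 2.1 The learning task in a non-linear domain

**Definition 1 (Smooth Forward Function).** The Jacobian $J$ of $f$ satisfies $\|J(q)\|\le L$ and $\|J(q)-J(q')\|\le L|q-q'|$ for all $q,q'$. We write
$$A=J\Sigma J^T,\qquad \mu=\sqrt{\lambda_{\min}(A)},\qquad J^\#=\Sigma J^TA^{-1}.$$
The pseudoinverse $J^\#(q)$ is defined at *regular* postures, which are those with $\mu(q)>0$.

The bound $L$ need not be small. Since $\|\Sigma\|\le1$, the conditioning $\mu$ is $L$-Lipschitz and $\|J^\#\|\le1/\mu$. On $\{\mu\ge s\}$, the map $J^\#$ is Lipschitz with a constant that depends only on $L$ and $s$.

**Definition 2 (Pseudoinverse Lift).** The lift of a Lipschitz path $x^*(\cdot)$ starting at $x_H$ is the solution of
$$\dot\gamma=J^\#(\gamma)\,\dot x^*,\qquad\gamma(0)=q_H \tag{1}$$
among regular postures. Let $\Omega$ be the set of $x$ for which the closed segment from $x_H$ to $x$ has a lift, and let $g^\#(x)$ be its endpoint. Let $K_s$ be the set of $x\in\Omega$ with $|x-x_H|\le R$ whose lift has $\mu\ge s$ throughout.

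Equation (1) is familiar from pseudoinverse control and continuation methods [9, 10]. It gives $f(\gamma)=x^*$, so $g^\#$ is a right inverse on $\Omega$. If $\mu\ge s$ everywhere, then $K_s$ is the entire ball. For a surjective linear $f$, isotropic noise and $q_H=0$, the function $g^\#$ is the Moore–Penrose solution found in [1].

From now on, $c,C>0$ and the constants in $O(\cdot)$ depend only on $n,L,s,R$. They may change from line to line, and never depend on $m$.

**Lemma 1.** If $y\in K_s$, $|x-x_H|\le R$ and $|x-y|\le c$, then $x\in K_{s/2}$ and $|g^\#(x)-g^\#(y)|\le C|x-y|$.

*Proof.* Parametrize both segments by $[0,1]$. While the lift toward $x$ has $\mu\ge s/2$, Gronwall's inequality keeps it within $C|x-y|$ of the lift toward $y$. For small $c$ this forces $\mu\ge3s/4$, so the lift continues to the end. $\square$

Since $R$ is arbitrary, $\Omega$ is open and $g^\#$ is continuous. Each compact subset of $\Omega$ inside the ball lies in some $K_s$.

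### 2.2 Explorative learning along goal paths

We use locally weighted regression [11] with constant local models and the kernel $k(v)=e^{-|v|^2/2}$, which is 1-Lipschitz. An example $(x,q)$ changes the estimate at every point $y$ by one gradient step on the weighted action error $\frac12k(\frac{x-y}\sigma)|g(y)-q|^2$:
$$g(y)\leftarrow g(y)+\eta\,k\!\left(\frac{x-y}{\sigma}\right)\bigl(q-g(y)\bigr). \tag{2}$$
This is an averaging learner of the kind criticized in [2].

All parameters are set by $\sigma$ and an integer $\ell$, which can be thought of as a logarithmic factor:
$$(n+1)\log\tfrac1\sigma\le\ell\le\sigma^{-1/20},\qquad \eta=\ell^{-5},\qquad\tau=\ell^7,\qquad h=\sigma\ell^{-3}. \tag{3}$$

**Definition 3 (Reach).** Let $x^*:[0,r]\to\mathbb R^n$ be a 1-Lipschitz goal path from $x_H$, with $r\le R$. The agent first *rests* for $\tau$ trials, with goal $x_H$ and action $q_H$. For $j=0,\dots,\lfloor r/h\rfloor$ it then performs a *block* of $\tau$ trials with goal $x_j^*=x^*(jh)$ and action
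$$q=g(x_j^*)+\sigma\xi,$$
using the current $g$ and fresh noise. Rule (2) is applied after each trial, with one exception: if an outcome misses its goal by more than $\sigma\ell^2$, the trial is dropped and the reach ends.

As in direction sampling [5], ending a failed reach lets the agent work without knowing which goals are achievable. A *sweep* consists of straight reaches of length $R$ whose directions form a smallest $(\sigma/R)$-net of the unit sphere. It has at most $C\sigma^{-n}\ell^{10}$ trials.

Throughout, we assume $\sigma\le\sigma_0(n,L,s,R)$. Thus $\ell$ is large, $e^{-\ell}\le\sigma\le\ell^{-20}$, and a sweep has fewer than $e^\ell$ trials.

We need two tail bounds that do not involve $m$. From $\mathbb E\,e^{|\xi|^2/4}\le\sqrt2$ we get $\mathbb P(|\xi|>\ell)\le2e^{-\ell^2/4}$. For martingale differences in a Euclidean space with $|M_i|\le c_i$, Pinelis' inequality [12, Theorem 3.5] states that
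$$\mathbb P\Bigl(\max_j\Bigl|\sum_{i<j}M_i\Bigr|\ge z\Bigr)\le2\exp\Bigl(-\frac{z^2}{2\sum_ic_i^2}\Bigr). \tag{4}$$

## 3 Gradients in non-linear domains

Rolf and Steil relate the gradient of the action error to that of the performance error when $f$ is linear. At the goal currently being attempted, such a relation holds for every $f$. It is an instance of the likelihood-ratio identity [13].

**Proposition 1.** Let $\Phi(b)=\mathbb E\,k\bigl((f(b+\sigma\xi)-x^*)/\sigma\bigr)$ be the smoothed success of posture $b$ at goal $x^*$. In a trial with goal $x^*$, rule (2) changes $b=g(x^*)$ by $\eta\sigma^2\Sigma\nabla\Phi(b)$ in expectation.

*Proof.* The change is $\eta\sigma k(\cdot)\xi$. Differentiating the density of $N(b,\sigma^2\Sigma)$ in $b$ gives $\nabla\Phi(b)=\sigma^{-1}\Sigma^{-1}\mathbb E[k(\cdot)\xi]$. $\square$

We need the linearized form of this restoring force. Let $w\sim N(0,A)$ with $s^2I\preceq A\preceq L^2I$, and put $B=A(I+A)^{-1}$. Completing the square gives
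$$F(p):=\mathbb E[k(p+w)\,w]=-P(p)\,Bp,\qquad P(p)=\frac{e^{-p^T(I+A)^{-1}p/2}}{\sqrt{\det(I+A)}}.$$
The derivative is $DF(p)=-P(p)\bigl(B-Bpp^T(I+A)^{-1}\bigr)$. Define $a\in(0,1)$ by $2a^2=s^2/(1+s^2)$. Then $B\succeq2a^2I$, while the second matrix has norm at most $|p|^2$. Hence, for some $c_0=c_0(n,L,s)>0$,
$$(F(p)-F(\tilde p))\cdot(p-\tilde p)\le-c_0|p-\tilde p|^2\qquad\text{if }|p|,|\tilde p|\le a. \tag{5}$$

The next lemma shows that one block prepares the following goal, whatever was stored there before. It also shows that the block causes almost no systematic movement in the nullspace.

**Lemma 2 (One block).** Consider a block with goal $x^*$ and a point $y$ with $|y-x^*|\le h$. Suppose that at its start $\sup|g-q_H|\le2e^\ell$, and that $b=g(x^*)$ satisfies $\mu(b)\ge s$ and $|f(b)-x^*|\le a\sigma/2$. Let $b'$ be the value $g(y)$ after the block. There is an event $E$ of probability at least $1-e^{-c\ell^2}$ on which:

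1. the block is completed, and at least half of its outcomes lie within $C\sigma$ of $x^*$;
2. $b'$ and all executed actions lie within $2\sigma\ell^3$ of $b$;
3. $|f(b')-y|\le a\sigma/2$.

Moreover, with the nullspace projection $\Pi=I-J^\#(b)J(b)$,
$$\bigl|\mathbb E[\mathbf 1_E\,\Pi(b'-b)]\bigr|\le C\sigma^2\ell^{11}. \tag{6}$$

*Proof.* We run the block without the stopping rule, and will see that the rule is not triggered on $E$. Number the trials $t=0,\dots,\tau-1$. Let $g_t$ be the estimate before trial $t$ and $x_t$ its outcome. Put $J=J(b)$, $w_t=J\xi_t$ and
$$U_t=\frac{g_t(x^*)-b}\sigma,\qquad p_t=\frac{f(b)-x^*}\sigma+JU_t,\qquad D_t=\frac{x_t-x^*}\sigma,\qquad k_t=k(D_t).$$
Rule (2) and Taylor's formula give
$$U_{t+1}=U_t+\eta k_t\xi_t,\qquad p_{t+1}=p_t+\eta k_tw_t,\qquad D_t=p_t+w_t+\rho_t,$$
with $|\rho_t|\le\frac L2\sigma|U_t+\xi_t|^2$. If $|\xi_i|\le\ell$ for all $i\le t$, then $|U_t|,|U_{t+1}|\le\ell^3$ and $|\rho_t|\le\rho:=2L\sigma\ell^6$.

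We compare this with the linear domain driven by the same noise:
$$\tilde p_0=p_0,\qquad\tilde D_t=\tilde p_t+w_t,\qquad\tilde p_{t+1}=\tilde p_t+\eta k(\tilde D_t)w_t.$$
Let $S$ be the first $t$ at which $|p_t|>a$, or $|\tilde p_t|>a$, or $|\xi_{t-1}|>\ell$. Write $\mathbb E_t$ for expectation given $\xi_0,\dots,\xi_{t-1}$.

*Step 1: the current goal is approached.* Set
$$Z_t=\mathbf 1\{t<S,\ |\xi_t|\le\ell\}\,k(p_t+w_t)\,p_t\cdot w_t,\qquad M_t=Z_t-\mathbb E_tZ_t.$$
Then $|M_t|\le C\ell$. On $\{t<S\}$, (5) and $F(0)=0$ give $\mathbb E_tZ_t\le-c_0|p_t|^2+e^{-c\ell^2}$. Since $\rho\ell+\eta\ell^2\le C\ell^{-3}$, whenever $t<S$ and $|\xi_t|\le\ell$ we have
$$|p_{t+1}|^2\le(1-2c_0\eta)|p_t|^2+2\eta M_t+C\eta\ell^{-3}. \tag{7}$$
In the sum $\sum_{i<t}(1-2c_0\eta)^{t-1-i}\eta M_i$, the squared bounds on the terms add up to at most $C\eta\ell^2=C\ell^{-3}$. By (4), the sum exceeds $\ell^{-1/2}$ with probability at most $2e^{-c\ell^2}$. The same construction applies to $\tilde p$.

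Let $E$ be the event that all these sums are at most $\ell^{-1/2}$ for $t\le\tau$, that all $|\xi_t|\le\ell$, and that $|w_t|\le2L$ in at least half of the trials. Each trial independently has $|w_t|\le2L$ with probability at least $3/4$. So (4) and a union bound give $\mathbb P(E)\ge1-e^{-c\ell^2}$.

On $E$, iterating (7) shows that for $t\le\min(S,\tau)$,
$$|p_t|^2,\ |\tilde p_t|^2\le e^{-2c_0\eta t}a^2/4+C\ell^{-1/2}<a^2 .$$
Thus $S>\tau$ and $|p_\tau|\le C\ell^{-1/4}$. Also $|D_t|\le C\ell<\ell^2$ in every trial, and $|D_t|\le2L+2$ in at least half of them. This proves claim 1.

*Step 2: the next goal is overwritten.* Put $v=(y-x^*)/\sigma$, $k_t'=k(D_t-v)$ and $G_t=(g_t(y)-g_t(x^*))/\sigma$. Rule (2) gives
$$G_{t+1}=(1-\eta k_t')G_t+\eta(k_t'-k_t)\xi_t. \tag{8}$$
On $E$ we have $k_t/k_t'=\exp(-D_t\cdot v+|v|^2/2)=1+O(\ell^{-2})$, because $|v|\le\ell^{-3}$. Therefore
$$|G_{t+1}|\le(1-\eta k_t')|G_t|+\eta k_t'\,C/\ell .$$
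Let $\Lambda_t=\prod_{i=t+1}^{\tau-1}(1-\eta k_i')$. Claim 1 and $\eta\tau=\ell^2$ give $\Lambda_{-1}\le e^{-c\ell^2}$, whereas $|G_0|\le4e^{2\ell}$. So $\Lambda_{-1}|G_0|\le\sigma$ and $|G_\tau|\le C/\ell$.

The executed actions are $b+\sigma(U_t+\xi_t)$, and $b'=b+\sigma(U_\tau+G_\tau)$. This proves claim 2. Claim 3 follows from
$$|f(b')-y|/\sigma\le|p_\tau|+L|G_\tau|+|v|+\rho\le C\ell^{-1/4}.$$

*Step 3: the outcomes stay close to the linear ones.* Let $\Delta_t=p_t-\tilde p_t$ and
$$Y_t=\Delta_t+\eta\,[k(p_t+w_t)-k(\tilde p_t+w_t)]\,w_t .$$
On $\{t<S\}$, (5) gives
$$\mathbb E_t|Y_t|^2\le(1-2c_0\eta+L^2\eta^2)|\Delta_t|^2\le(1-c_0\eta/2)^2|\Delta_t|^2 .$$
On $\{t+1<S\}$ we have $|\Delta_{t+1}-Y_t|\le\eta\rho|w_t|$. The numbers $\delta_t=(\mathbb E[\mathbf 1\{t<S\}|\Delta_t|^2])^{1/2}$ therefore satisfy $\delta_0=0$ and
$$\delta_{t+1}\le(1-c_0\eta/2)\delta_t+L\eta\rho .$$
Hence $\delta_t\le C\rho$, and so $\mathbb E[\mathbf 1_E|D_t-\tilde D_t|]\le C\rho$ for all $t<\tau$.

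*Step 4: the nullspace movement is almost centered.* Solving (8) gives
$$\frac{b'-b}\sigma=\Lambda_{-1}G_0+\sum_t\alpha_t\xi_t,\qquad\alpha_t=\eta\bigl[(1-\Lambda_t)k_t+\Lambda_tk_t'\bigr]\in[0,\eta].$$
Define $\tilde\alpha_t$ by the same formula with $\tilde D$ in place of $D$. These weights are functions of $w_0,\dots,w_{\tau-1}$ alone. Since $\Pi\Sigma J^T=0$, the Gaussian sequences $(\Pi\xi_t)$ and $(w_t)$ are independent. Thus $\sum_t\tilde\alpha_t\Pi\xi_t$ has mean zero. By Cauchy–Schwarz, restricting it to $E$ changes its mean by at most $C\ell^2\,\mathbb P(E^c)^{1/2}\le\sigma$.

Finally,
$$|\alpha_t-\tilde\alpha_t|\le\eta|D_t-\tilde D_t|+\eta^2\sum_i|D_i-\tilde D_i| .$$
Step 3 then gives
$$\mathbb E\Bigl[\mathbf 1_E\sum_t|\alpha_t-\tilde\alpha_t|\,|\Pi\xi_t|\Bigr]\le C\ell\,(\eta\tau+\eta^2\tau^2)\,\rho\le C\sigma\ell^{11}.$$
Together with $\Lambda_{-1}|G_0|\le\sigma$ on $E$, this proves (6). $\square$

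A single block is dominated by noise. Over a whole reach, however, the nullspace movements largely cancel, and equation (1) remains.

**Theorem 1 (Path following).** Let the goal path of a reach have a lift $\gamma$ with $\mu\ge s$ throughout, and let $\sup|g-q_H|\le2e^\ell$ at its start. With probability at least $1-e^{-c\ell^2}$, every block $j$ satisfies claim 1 of Lemma 2, and all its actions lie within $C\sqrt\sigma\,\ell^{11/2}$ of $\gamma(jh)$.

*Proof.* Let $b_j$ be the value $g(x_j^*)$ at the start of block $j$, and let $d_j=f(b_j)-x_j^*$. Resting gives $|b_0-q_H|\le2e^\ell(1-\eta)^\tau\le\sigma^2$.

We use Lemma 2 with $s/2$ in place of $s$ and with $y=x_{j+1}^*$. In the last block we take $y=x_j^*$, and call the resulting value $b_{j+1}$. Call block $j$ *admissible* if
$$|b_j-\gamma(jh)|\le s/(2L),$$
and all earlier blocks $i$ were admissible and their events $E_i$ occurred. This is decided before the block starts, and block 0 is admissible.

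An admissible block meets the hypotheses of the lemma. We have $\mu(b_j)\ge s/2$, and $d_j$ is bounded by the preceding block or by resting. All earlier actions of the reach lie within $C$ of $q_H$, so the convex updates (2) preserve the bound on $g$.

Let $N_j=\mathbf 1_{E_j}\Pi_j(b_{j+1}-b_j)$ for admissible blocks, where $\Pi_j$ is the projection at $b_j$, and let $N_j=0$ otherwise. There are $O(\ell^3/\sigma)$ blocks, and $|N_j|\le C\sigma\ell^3$. By (6), the norms of the conditional means of the $N_j$ add up to $O(\sigma\ell^{14})$. Apply (4) to their centered parts. With probability at least $1-e^{-c\ell^2}$, the event $E_j$ occurs in every admissible block and
$$\max_j\Bigl|\sum_{i<j}N_i\Bigr|\le\sqrt\sigma\,\ell^{11/2}+C\sigma\ell^{14}\le C\sqrt\sigma\,\ell^{11/2}.$$

On this event, suppose that $j\le r/h$ and that all blocks $i<j$ are admissible. Split each increment using $I=J^\#J+\Pi$, and apply Taylor's formula:
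$$b_{i+1}-b_i=J^\#(b_i)\bigl(x_{i+1}^*-x_i^*+d_{i+1}-d_i\bigr)+N_i+O(\sigma^2\ell^6).$$
Here $|d_i|\le\sigma$, and consecutive matrices $J^\#(b_i)$ differ by $O(\sigma\ell^3)$. Summation by parts therefore bounds the total contribution of the $d_i$ by $O(\sigma\ell^6)$. We obtain
$$b_j=q_H+\sum_{i<j}J^\#(b_i)(x_{i+1}^*-x_i^*)+O(\sqrt\sigma\,\ell^{11/2}).$$
By (1), the points $\gamma(ih)$ satisfy the same equation with error $O(h)$. The discrete Gronwall inequality gives $|b_j-\gamma(jh)|\le C\sqrt\sigma\,\ell^{11/2}$, which is less than $s/(2L)$. By induction all blocks are admissible, and claim 2 of Lemma 2 bounds their actions. $\square$

Pseudoinverse control generally does not return to its starting posture after a closed path [9]. By Theorem 1, slow goal babbling inherits this drift. We therefore start every reach at home and keep it straight, so that different reaches agree where they overlap.

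## 4 Convergence analysis

We can now show that the stored estimate becomes a right inverse, and identify which one is selected.

**Theorem 2 (Convergence).** Let $f$ satisfy Definition 1, let the parameters satisfy (3), and let $\sigma\le\sigma_0(n,L,s,R)$. Start from any estimate $g_0$ with $\sup|g_0-q_H|\le e^\ell$. Perform one sweep, followed by any further straight reaches. With probability at least $1-e^{-\ell}$, at all times from the end of the sweep until trial $e^\ell$,
$$\sup_{y\in K_s}|g(y)-g^\#(y)|\le\sqrt\sigma\,\ell^{6},\qquad\sup_{y\in K_s}|f(g(y))-y|\le\sigma\ell^{12}.$$
If $K_s$ is the entire ball of radius $R$, then on the same event no trial up to that time is dropped.

*Proof.* Except with probability $2e^{\ell-\ell^2/4}$, the first $e^\ell$ noise vectors have norm at most $\ell$. Each trial then increases $\sup|g-q_H|$ by at most $\sigma\ell\le1$. All estimates and actions thus stay within $2e^\ell$ of $q_H$.

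The part of a straight path that lies in $K_{s/2}$ is an initial segment. Apply Theorem 1 to this part of every reach, conditionally on the past. At most $e^\ell$ reaches are involved, so all these conclusions hold together with probability at least $1-e^{-\ell}$. This already proves the last assertion.

On this event, fix $y\in K_s$ and a time in the stated range. By (2), $g(y)$ is a convex combination of $g_0(y)$ and the retained actions $q_t$. The weight of $q_t$ is at most $k((x_t-y)/\sigma)$. We separate three contributions.

*The initial estimate.* The sweep contains a goal within $2\sigma$ of $y$. By Lemma 1 it lies in $K_{s/2}$, so its block has at least $\tau/2$ outcomes within $C\sigma$ of $y$. The weight of $g_0(y)$ is therefore at most $e^{-c\eta\tau}=e^{-c\ell^2}$.

*Distant examples.* Those with $|x_t-y|>\sigma\ell$ have total weight at most $e^{\ell-\ell^2/2}$.

*Nearby examples.* If $|x_t-y|\le\sigma\ell$ and the trial was retained, its goal $x^*$ is within $2\sigma\ell^2$ of $y$. Lemma 1 gives $x^*\in K_{s/2}$ and $|g^\#(x^*)-g^\#(y)|\le C\sigma\ell^2$. By Theorem 1,
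$$|q_t-g^\#(y)|\le\delta:=C\sqrt\sigma\,\ell^{11/2}.$$
Resting trials satisfy this too, since $q_H=g^\#(x_H)$.

Consequently $|g(y)-\bar q|\le\sigma$ for some convex combination $\bar q=\sum_t\omega_tq_t$ of nearby examples. This gives the first bound. When $f$ is expanded at $\bar q$, the linear terms cancel in the weighted sum, so
$$\Bigl|f(\bar q)-\sum_t\omega_tx_t\Bigr|\le\frac L2\sum_t\omega_t|q_t-\bar q|^2\le2L\delta^2 .$$
Thus $|f(g(y))-y|\le L\sigma+2L\delta^2+\sigma\ell\le\sigma\ell^{12}$. $\square$

Choose the smallest $\ell$ allowed by (3). Every bounded initial estimate is then covered once $\sigma$ is small, and accuracy $\varepsilon$ costs
$$O\bigl(\varepsilon^{-n}\log^{12n+10}(1/\varepsilon)\bigr)$$
trials. Up to logarithms, a teacher supplying correct actions could not train the same learner faster. Each example has negligible influence beyond distance $\sigma\ell$, so covering a fixed open set takes on the order of $(\sigma\ell)^{-n}$ examples or more.

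The action dimension enters only through $L$ and $s$, under the normalization $\operatorname{trace}\Sigma\le1$. Trace bounds play a similar role in zeroth-order optimization [14].

### 4.1 The size of the learned region

Robot arms have singular postures in the interior of their workspace, which might make $\Omega$ small. Generically, however, only a special kind of singularity stops a lift.

**Definition 4 (Blocking Posture).** A posture $q$ is blocking if some $\nu\ne0$ satisfies $\nu^TJ(q)=0$ and $\nu\cdot D^2f(q)[v,v]\le0$ for all $v\in\ker J(q)$.

**Theorem 3 (Coverage).** Let $f$ be real-analytic, periodic with respect to a full lattice in $\mathbb R^m$, and regular at some posture. Let $\mathbf X^*$ be an open convex set that contains no outcome of a blocking posture. For almost every $q_H$ with $f(q_H)\in\mathbf X^*$, the set $\mathbf X^*\setminus\Omega$ has measure zero.

We use two published results. On a compact analytic Riemannian manifold, every gradient trajectory of an analytic function converges [15]. For a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixpoint with an eigenvalue of modulus greater than one form a null set [16].

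*Proof.* We work on the quotient torus with the metric $v^T\Sigma^{-1}v'$. By analyticity, almost every posture is regular. Fix a unit direction $u$, and let $\varphi$ be $f$ followed by the orthogonal projection onto $u^\perp$. By Sard's theorem, almost every value of $\varphi$ is a regular value. The fibre $N$ over such a value is a compact analytic manifold.

Consider $H=u\cdot f$ on $N$. Its gradient along $N$ has the form $\nabla H=\Sigma J^T\nu$ with $\nu\in u+u^\perp$, and satisfies $J\nabla H=\|\nabla H\|^2u$. Since $D\varphi$ is onto, a point of $N$ is a regular posture exactly when $\nabla H\ne0$. At such a point
$$J^\#u=\nabla H/\|\nabla H\|^2 .$$
The lift of the ray in direction $u$ from a regular $q_H\in N$ is therefore a reparametrized gradient trajectory. By [15] it converges to a critical point $q_\infty$. The lift exists up to, but not including, the goal $f(q_\infty)$.

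At $q_\infty$ we have $\nu^TJ=0$, and $H-\nu\cdot f$ is constant on $N$. So the Hessian of $H$ is the restriction of $\nu\cdot D^2f$ to the tangent space, which contains $\ker J$. If $f(q_\infty)\in\mathbf X^*$, then $q_\infty$ is not blocking and this Hessian has a positive eigenvalue. Applying [16] to the time-one map of the gradient flow shows that this happens only for a null set of starting points in $N$.

Call a pair $(q_H,u)$ with regular $q_H$ bad if its lift ends at a goal in $\mathbf X^*$. The length of the lifted part of the ray is lower semicontinuous in the pair, so the bad pairs form a Borel set. The map $\varphi$ is a submersion at regular postures. Integrating over its fibres shows that, for each $u$, the bad $q_H$ form a null set.

By Fubini's theorem, almost every $q_H$ has only a null set of bad directions. If $x_H\in\mathbf X^*$, convexity implies that every other ray is lifted throughout $\mathbf X^*$. Polar coordinates about $x_H$ finish the proof. $\square$

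We apply this to planar arms, the test bed of [3–5]. Take $m$ links of length $1/m$, no joint limits, and independent noise of variance $\sigma^2/m$ on each joint. If $\theta_j$ is the sum of the first $j$ joint angles, the hand is at
$$f=\frac1m\sum_{j=1}^me^{i\theta_j}\in\mathbb C=\mathbb R^2 .$$
The learning scheme commutes with linear changes of the action coordinates. In the coordinates $\theta_j/\sqrt m$, Cauchy–Schwarz gives Definition 1 with $L=1$, and $\operatorname{trace}\Sigma=(m+1)/(2m)\le1$. In joint angles, $J^\#$ is the ordinary Moore–Penrose inverse.

**Corollary 1 (Planar arms).** Let $m\ge3$ and $R=2$. For almost every home posture and every $\beta>0$, there is an $s>0$ such that $K_s$ covers at least a fraction $1-\beta$ of the workspace. For small $\varepsilon$, any bounded initial estimate reaches accuracy $\varepsilon$ on this set within $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ trials, with probability tending to one.

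*Proof.* Let $\mathbf X^*$ be the open unit disc. If $\nu^TJ=0$ for a unit vector $\nu$, then $e^{i\theta_j}=\epsilon_j\nu$ with $\epsilon_j=\pm1$. In terms of variations $v_j$ of the angles $\theta_j$,
$$\ker J=\Bigl\{v:\sum_j\epsilon_jv_j=0\Bigr\},\qquad\nu\cdot D^2f[v,v]=-\frac1m\sum_j\epsilon_jv_j^2 .$$
This is the usual Hessian of a collinear linkage, cf. [17].

If $|f|<1$, some sign is negative. If two are negative, set $v=1$ and $v=-1$ on these two links and $v=0$ elsewhere. If only one is negative, set $v=m-1$ there and $v=1$ elsewhere. In both cases $v\in\ker J$ and the quadratic form is positive, since $m\ge3$. So no outcome in $\mathbf X^*$ comes from a blocking posture.

By Theorem 3, $\Omega$ has full measure in the disc for almost every home posture. The sets $K_s$ exhaust $\Omega$, and Theorem 2 applies to each of them. $\square$

For these arms, $\mu$ has a meaning that does not involve $m$. It is the smallest root-mean-square distance of the joints from a line through the hand. Theorem 2 thus holds with the same constants for every $m$, on all goals that straight-line pseudoinverse control reaches while keeping this distance at least $s$.

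For example, let the home posture be a closed regular polygon. Its circumradius is at least $1/(2\pi)$, so $\mu(q_H)^2\ge1/(8\pi^2)>1/81$. By Lemma 1, $K_{1/18}$ contains a disc whose radius does not depend on $m$.

### 4.2 The order of the goals

The scheme analyzed in [1] attempts all goals at once. This raises the question whether the paths in Theorem 2 can be dispensed with. In *shuffled exploration*, each trial is drawn independently and uniformly from the list of trials of a sweep, including the resting trials, and none is dropped.

Consider
$$f(z_1,z_2)=z_1-4\sin^2z_2,\qquad q_H=(0,0),\qquad\Sigma=I/2,\qquad R=1 .$$
Here $\mu^2\ge1/2$ everywhere. By Theorem 2, ordered exploration learns all of $[-1,1]$ in $O(\sigma^{-1}\ell^{10})$ trials, and does not need the stopping rule.

**Theorem 4 (Failure under shuffling).** For this $f$ there is a bounded initial estimate, independent of $\sigma$, with the following property. For small $\sigma$ and the parameters (3), with probability at least $1-e^{-\ell}$, the estimate under shuffled exploration misses every goal of the sweep by at least $1/4$ throughout the first $T=e^{\ell^4}$ trials.

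*Proof.* Call a goal $y$ inner if $|y|<1/2$, and outer otherwise. Set
$$g_0(y)=\begin{cases}(0,0)&y\ge1/2,\\(0,\pi/2)&|y|<1/2,\\(0,\pi)&y\le-1/2.\end{cases}$$
Both outer postures have outcome $0$, while their average has outcome $-4$.

We first study an idealized process in which the outer values are frozen and trials at inner goals are ignored. An outer trial executes $(0,(1+\epsilon)\pi/2)+\sigma\xi$. The sign $\epsilon$ is fair, and independent of the outcome $f(\sigma\xi)$. We assign $\epsilon=-1$ to all other trials.

Fix an inner goal $y$. Let $k_t$ be the kernel weight of trial $t$ at $y$, with $k_t=0$ for ignored trials. The pairs $(k_t,\epsilon_t)$ are i.i.d. The estimate at $y$ equals $(0,(1+Y_t)\pi/2)$ plus a convex combination of zero and the noise vectors $\sigma\xi_i$, where
$$Y_0=0,\qquad Y_{t+1}=Y_t+\eta k_t(\epsilon_t-Y_t).$$

Only resting trials contribute to $\mathbb E[k_t\epsilon_t]$, so $|\mathbb E[k_t\epsilon_t]|\le h\,k(y/\sigma)$. With probability at least $c$, a trial is outer and its outcome satisfies $|x|\le2\sigma$ and $xy\ge0$. Such a trial has $k_t\ge e^{-2}k(y/\sigma)$. Hence $|\mathbb E[k_t\epsilon_t]|\le\mathbb Ek_t/100$ for small $\sigma$.

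Put $\lambda=1/(100\eta)$. Using $|Y_t|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb E\bigl[e^{\lambda(Y_{t+1}-Y_t)}\mid Y_t\bigr]\le1+\frac{\mathbb Ek_t}{100}\Bigl(\frac1{20}-Y_t\Bigr).$$
This is at most 1 if $Y_t\ge1/20$. Otherwise $e^{\lambda Y_{t+1}}\le2e^{\lambda/20}$. So $\mathbb Ee^{\lambda Y_t}\le1+2te^{\lambda/20}$, and likewise for $-Y_t$. Markov's inequality gives
$$\mathbb P(|Y_t|\ge1/10)\le2(1+2t)\,e^{-\ell^5/2000}.$$
There are fewer than $e^\ell$ goals, and $T\le\exp(\sigma^{-1/5})$. With probability at least $1-e^{-\ell}$, we therefore have $|Y_t|\le1/10$ and $|\sigma\xi_t|\le1/10$ for all inner goals and all $t\le T$.

On this event, run the real process with the same draws. While it is within $\sigma$ of the idealized one at all goals, inner trials have outcomes below $-3$ and all other trials have outcomes in $[-1/4,1/4]$. Every kernel weight omitted in the idealization is then at most $\omega=e^{-1/(32\sigma^2)}$.

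The discrepancy at outer goals thus grows by at most $C\omega$ per trial. Update (2) is non-expansive in $g(y)$ and, on the bounded set involved, $C/\sigma$-Lipschitz in the executed action. The discrepancy at inner goals is therefore at most $CT^2\omega/\sigma<\sigma$. By induction the comparison holds up to time $T$. The same outcome bounds hold for $f(g(y))$, which proves the claim. $\square$

For $\ell=\lfloor\sigma^{-1/20}\rfloor$, ordered exploration thus succeeds in $O(\sigma^{-3/2})$ trials, while shuffled exploration fails for $\exp(c\sigma^{-1/5})$ trials.

## 5 Discussion

We have shown how regression on self-generated examples can succeed despite non-convex solution sets. Noise writes consistent examples slightly ahead of a slowly moving goal, so the old estimate is erased before it is executed. The nullspace part of the noise largely cancels, and what remains is pseudoinverse control. Straight paths from a common home posture make these local solutions agree. The selected inverse $g^\#$ is the non-linear counterpart of the pseudoinverse in [1], and the direction and efficiency weights of [3] are not needed to obtain it. Theorem 4 shows, for a specially constructed initial estimate, that noise and a home posture do not give the same guarantee without the ordering of the goals.

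The results are asymptotic. The logarithmic exponents are not optimized, and our threshold $\sigma_0$ deteriorates exponentially with curvature and poor conditioning. Our scheme uses constant local models and independent noise, whereas the online implementation in [4] uses local linear maps and correlated perturbations. Global function approximators and fast goal paths are not covered. Finally, the constants of Theorem 2 do not depend on the number of joints, but the value of $s$ in Corollary 1 may. Whether one $s$ covers almost the whole workspace for all $m$ remains open.

## References

1. M. Rolf, J. J. Steil. Explorative learning of right inverse functions: theoretical implications of redundancy. *Workshop New Challenges in Neural Computation*, 2012. Extended as: Explorative learning of inverse models: a theoretical perspective. *Neurocomputing* 131:2–14, 2014.
2. M. I. Jordan, D. E. Rumelhart. Forward models: supervised learning with a distal teacher. *Cognitive Science* 16, 1992.
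3. M. Rolf, J. J. Steil, M. Gienger. Goal babbling permits direct learning of inverse kinematics. *IEEE Trans. Autonomous Mental Development* 2(3), 2010.
4. M. Rolf, J. J. Steil, M. Gienger. Online goal babbling for rapid bootstrapping of inverse models in high dimensions. *ICDL*, 2011.
5. M. Rolf. Goal babbling with unknown ranges: a direction-sampling approach. *ICDL*, 2013.
6. T. D. Sanger. Failure of motor learning for large initial errors. *Neural Computation* 16, 2004.
7. G. Leibovich, G. Jacob, O. Avner, G. Novik, A. Tamar. Learning control by iterative inversion. *ICML*, 2023. arXiv:2211.01724.
8. A. D'Souza, S. Vijayakumar, S. Schaal. Learning inverse kinematics. *IROS*, 2001.
9. C. A. Klein, C.-H. Huang. Review of pseudoinverse control for use with kinematically redundant manipulators. *IEEE Trans. Systems, Man, and Cybernetics* 13, 1983.
10. Y. Chitour. A continuation method for motion-planning problems. *ESAIM: COCV* 12, 2006.
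11. C. G. Atkeson, A. W. Moore, S. Schaal. Locally weighted learning. *Artificial Intelligence Review* 11, 1997.
12. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
13. R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.
14. S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
15. S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.
16. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.
17. M. Kapovich, J. Millson. On the moduli space of polygons in the Euclidean plane. *J. Differential Geometry* 42, 1995.
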